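\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,enumerate,cite}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear Growth of Correlation in Distributed Markov Chains Is
  Decidable for Three Agents and Undecidable for Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Each agent of a distributed Markov chain (DMC) produces a local
  history: the sequence of its own observations, with no global time
  stamps. The specification logic proposed for DMCs sees a run only
  through these histories. We ask whether one can compute how far they
  are from being independent, as measured by the total correlation
  $I(L)$ of their first $L$ letters.

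  \hspace*{5mm} For four agents one cannot. From an instance of Post's
  correspondence problem and a rational $\delta>0$ we construct a
  four-agent DMC in which any three histories are exactly independent.
  If the instance has no solution, then $I(L)\le\delta$ for all $L$.
  If it has one, then $I(L)$ grows linearly and the joint law is
  singular to the product law. So no algorithm approximates, within a
  fixed error below $1/2$, the supremum over formulas of the difference
  between their probabilities in two four-agent DMCs.

  \hspace*{5mm} Four is the least number of agents for which linear
  growth is undecidable. For any two or three agents of any DMC,
  $I(L)$ is either $O(\log L)$ or $\Theta(L)$. If the transition
  probabilities are rational, one can decide which.
\end{abstract}

\section{Introduction}

We study how much of the communication in a distributed Markov chain
(DMC) can be seen in the histories of its agents. The model is due to
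Jha, Mukund, Saha and Thiagarajan~\cite{dmc}. It consists of
finite-state probabilistic agents, each of which knows from its local
state which synchronization it will join next. The accompanying logic
evaluates temporal formulas along each agent's own moves and takes
boolean combinations of the results. An observer who uses this logic
holds one log per agent and is not told which entries were written
together.

Suppose the agents correlate their random choices when they meet.
Between meetings they make varying numbers of private moves, so the
correlated entries drift apart in the logs. Can one compute, from the
system, whether the correlation remains visible? We measure it by
$I(L)$, the relative entropy of the first $L$ entries of the logs with
respect to independent logs with the same marginals.

Our main result is that for four agents no algorithm can even separate
the systems in which $I(L)$ stays below a prescribed $\delta$ from
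those in which it grows linearly. The reason is a balance between
evidence and search. A pattern that meetings produce with probability
$p$ recurs after about $1/p$ meetings. By then each of the three
differences between the four local clocks is uncertain by $p^{-1/2}$.
The observer has about $p^{-5/2}$ places to search, and can follow the
pattern if independent agents produce it with probability much smaller
than $p^{5/2}$. We build an infinite family of patterns that lie on
this borderline, up to a polynomial factor that suffices to hide them
all. A solution of a Post instance lets the same pattern arise in many
ways, which pushes the long patterns across the border.

With at most three observed agents, we show that $I(L)$ grows linearly
exactly when some joint cumulant of local pattern counts is nonzero,
and that it is $O(\log L)$ otherwise. There are infinitely many such
cumulants, but a weighted multitape automaton computes them all. Their
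vanishing can therefore be decided.

Taken together, the results show that for DMCs with rational
probabilities, linear growth of correlation is decidable if and only
if at most three agents are observed.

\medskip\noindent\textbf{Related work}~~ With a global clock one is
comparing labelled Markov chains. Chen and Kiefer~\cite{ck} showed
that their total variation distance can be approximated to any
precision, and that distance $1$ is decidable in polynomial time.
Exact comparison with a threshold is undecidable~\cite{kiefer}. For
two tapes, the undecidability of disjointness~\cite{rs} makes exact
singularity of terminating generators undecidable, but their distance
can still be approximated. Our reduction leaves a gap between almost
$0$ and $1$. Our decision procedure ends with the multitape
equivalence test of Harju and Karhum\"aki~\cite{hk,worrell}.

Unaligned sequences are also studied in statistics and information
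theory. Divergence rates for pair hidden Markov models appear
in~\cite{agm}. Jeong and Pernice~\cite{jp} recently proved that a
uniform word and its output through a deletion channel share
information at a positive rate, for every deletion probability below
$1$. The link between alignment and directed polymers goes back to Hwa
and L\"assig~\cite{hl}, and a related detection problem is treated
in~\cite{bp}. We know of no decidability or undecidability result for
the positivity of such rates.

The probabilistic ideas we use come from directed polymers, with $k$
agents corresponding to dimension $d=k-1$. Weak disorder exists for
$d\ge3$~\cite{is,bolthausen}, whereas any disorder changes the free
energy for $d=1$~\cite{cv} and $d=2$~\cite{lacoin}. For heavy-tailed
disorder the critical exponent is $1+2/d$~\cite{viveros}, and Berger,
Chong and Lacoin~\cite{bcl} give a sufficient condition with a
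logarithmic correction at that exponent. These theorems assume
independent disorder at distinct sites, which fails here, so we prove
what we need. Lemma~\ref{lem:replica} adapts Birkner's size-biasing
argument~\cite{birkner}, and Lemma~\ref{lem:pinning} is a discrete
counterpart of the condition in~\cite{bcl}. Section~\ref{sec:linear}
borrows the combination of coarse graining and a quadratic statistic
from~\cite{lacoin}.

\section{The local histories of a DMC}
\label{sec:model}

We recall the model from~\cite{dmc}. A DMC has finitely many agents,
each with finitely many local states and an initial state. An action
has a set of participants and a set of joint states of these
participants at which it is enabled. For each such joint state it
specifies a distribution over their next joint state. Every local
state is compatible with exactly one action. Enabled actions therefore
have disjoint sets of participants, and firing them all independently
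is one step of the \emph{global Markov chain} $\cM$. A deadlock is an
absorbing state in which no agent moves. In algorithmic statements all
probabilities are rational.

Each local state is labelled by a letter, which plays the role of the
valuation in~\cite{dmc}. The \emph{history} $H_i$ of agent $i$ lists
the letters of the states it enters in its successive moves. A finite
history is padded with blanks. We write $\Ent$ for entropy and $\KL$
for relative entropy, with natural logarithms.

\begin{definition}
  Fix $k$ agents of a DMC, numbered $1,\dots,k$. Let $\mu$ be the
  joint law of their histories. Let $\mu_L$ be the joint law of the
  first $L$ letters of each, with marginals $\mu_{i,L}$. The
  \emph{total correlation} of these agents is
  \[
    I(L)=\KL(\mu_L\,\|\,\mu_{1,L}\otimes\dots\otimes\mu_{k,L})
        =\sum_{i}\Ent(\mu_{i,L})-\Ent(\mu_L).
  \]
\end{definition}

Total correlation does not decrease when letters or agents are added.
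One more letter adds at most a constant, so $I(L)=O(L)$. Conditioning
on a random variable $Y$ changes it by at most $k\,\Ent(Y)$.

As an example, let each of $k$ agents write a fair bit at every move
and toss a coin to decide whether its next move is private or a
meeting of all $k$ agents. At a meeting, with probability $\eps>0$,
the bits are conditioned to have even sum. We call this the
\emph{parity system} and return to it below.

\begin{theorem}
  \label{thm:four}
  From an instance of Post's correspondence problem and a rational
  $\delta>0$ one can compute two four-agent DMCs $\cD$ and $\cD^0$,
  whose histories have laws $\mu$ and $\mu^0$, such that the following
  hold.
  \begin{enumerate}[(i)]
  \item Any three histories of $\cD$ are independent. All actions of
    $\cD^0$ are private, and $\mu^0$ is the product of the marginals
    of $\mu$.
  \item If the instance has no solution, then $I(L)\le\delta$ in $\cD$
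    for all $L$.
  \item If it has a solution, then $I(L)=\Theta(L)$ in $\cD$, and
    $\mu$ and $\mu^0$ are mutually singular.
  \end{enumerate}
\end{theorem}

The path formulas of~\cite{dmc}, called $BLTL^{\otimes}$ formulas, are
boolean combinations of bounded temporal formulas about single
histories. Define the \emph{logical distance} between two DMCs as the
supremum, over these formulas, of the absolute difference between the
two probabilities.

\begin{corollary}
  For no fixed $\eta<1/2$ can the logical distance between four-agent
  DMCs be computed with error at most $\eta$. This holds even if one
  of the two DMCs has only private actions.
\end{corollary}

\begin{proof}
  Take one proposition per letter. ``Next $\varphi$'' is expressed by
  $(\varphi\land\Box^1\varphi)\lor(\lnot\varphi\land\Diamond^1\varphi)$,
  so the formulas define all events that depend on finitely many
  letters. The logical distance between $\cD$ and $\cD^0$ is thus the
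  total variation distance between $\mu$ and $\mu^0$. It is at most
  $\sqrt{\delta/2}$ in case (ii), by Pinsker's inequality, and it is
  $1$ in case (iii). \qed
\end{proof}

\begin{theorem}
  \label{thm:three}
  For any $k\le3$ agents of any DMC, either $I(L)=O(\log L)$ or
  $I(L)=\Theta(L)$. For DMCs with rational probabilities it is
  decidable which alternative holds.
\end{theorem}

Sections~\ref{sec:reduction}--\ref{sec:yes} prove
Theorem~\ref{thm:four}. Sections~\ref{sec:cumulants}--\ref{sec:decide}
prove Theorem~\ref{thm:three}. The two parts are independent and have
their own notation.

\section{The reduction}
\label{sec:reduction}

A Post instance consists of a finite alphabet $C$ and two morphisms
$g,h:C^+\to\{0,1\}^+$. A solution is a word $u\in C^+$ with
$g(u)=h(u)$. Whether one exists is undecidable~\cite{post}. Let
$\Gamma$ be the disjoint union of $C$, a barred copy of $C$, and
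$\{0,1,\#,\$\}$. Put
\begin{gather*}
  M=3+\max_{c\in C}\max(|g(c)|,|h(c)|),\qquad K=21|C|,\qquad
  b=2^7|\Gamma|^M,\\
  N=Kb^4,\qquad \lambda=\frac1{Kb^2},\qquad
  c_0=\frac{122}{256}\,|\Gamma|^{-3}.
\end{gather*}
The construction has one more parameter, a positive rational
$\eps\le c_0/(K+1)$, which we fix at the end of Section~\ref{sec:no}.

\subsubsection*{Records}

Each agent has a \emph{source} that draws symbols up to and including
the first $\$$. The resulting word is a \emph{skeleton}. Agents 1, 2
and 4 draw independent uniform symbols from $\Gamma$. Agent 3 first
picks a hidden favourite $\sigma\in\{1,\dots,7\}$ uniformly. Each of
its symbols is then $\sigma$ with probability $1/2$, each other digit
in $\{1,\dots,7\}$ with probability $2^{-8}$, and $\$$ with the
remaining probability $122/256$.

A \emph{record} is a skeleton in which every symbol other than $\$$
carries a label from $\mathbb{Z}_N$. A \emph{private} record has a
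skeleton drawn from the source and independent uniform labels. Let
$P^0$ be the law of four independent private records, one per agent.

\subsubsection*{Scripts}

An \emph{instruction} is one of the $K$ triples
$(c,o,d)\in C\times\{{=},g,h\}\times\{1,\dots,7\}$. It is a
\emph{reset} if $o\in\{g,h\}$. A \emph{script} is a finite sequence of
instructions. A script is read with a current morphism $f$, initially
$g$, and a reset first sets $f:=o$. The instruction then
\emph{dictates} a nonempty word to each agent:
\begin{itemize}
\item to agent 1, the symbol $\bar c$ if it is a reset and $c$
  otherwise;
\item to agent 2, the word $\#f(c)$ if it is a reset and $f(c)$
  otherwise;
\item to agent 3, the digit $d$;
\item to agent 4, as many symbols $\#$ as are needed to give agents 1,
  2 and 4 exactly $M$ symbols together.
\end{itemize}
For a script $w$, concatenate the words dictated to each agent and
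append $\$$. This gives a quadruple of skeletons $\sk(w)$.

\emph{If the instance has no solution, then $\sk$ is injective.}
Indeed, the first and third skeletons reveal everything except the
morphisms chosen at the resets. Cutting the second skeleton at the
symbols $\#$ reveals the image of the segment that starts at each
reset, and that image determines the morphism.

Let $w$ have length $\ell$ and contain the digit $\sigma$ exactly
$n_\sigma$ times. Then
\begin{equation}
  \label{eq:skeleton}
  P^0(\text{the skeletons are }\sk(w))=c_0\,b^{-\ell}\,Q(w),
  \qquad Q(w)=\frac17\sum_{\sigma=1}^7 2^{7n_\sigma-\ell}\ge1 .
\end{equation}
The factor $Q$ will supply the polynomial slack mentioned in the
introduction.

A quadruple of records $R$ \emph{obeys} $w$ if its skeletons are
$\sk(w)$ and, for each instruction, the labels of the first symbols of
the four dictated words sum to $0$. Put
$\psi_w(R)=N^\ell\,\mathbf1[R\text{ obeys }w]-1$ if the skeletons of
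$R$ are $\sk(w)$, and $\psi_w(R)=0$ otherwise. Averaging $\psi_w$ over
the labels of any \emph{one} of the four records gives $0$.

\subsubsection*{Meetings}

A \emph{meeting} produces one record for each agent. Agent 3 picks its
favourite, and the meeting proceeds in rounds. In a round, one of the
$K$ instructions or the command \emph{stop} is chosen uniformly. The
command \emph{stop} dictates $\$$ to everyone. Each agent draws from
its own source as many symbols as are dictated to it, ending early if
it draws $\$$.

The round \emph{passes} if all four agents drew the dictated words and
an extra coin shows heads. We bias this coin so that, given the
favourite and the earlier rounds, each instruction is chosen and
passes with probability exactly $\lambda$, and \emph{stop} with
probability exactly $\eps$. This is possible because, without the
coin, these probabilities are at least $1/(2b(K+1))\ge\lambda$ and
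$c_0/(K+1)\ge\eps$.

If a round does not pass, the meeting \emph{fails}. The agents then
finish their skeletons from their own sources, and all labels are
independent and uniform. If \emph{stop} passes, the meeting
\emph{succeeds} with the script $w$ of the earlier rounds. The labels
are then uniform subject to obeying $w$.

The agents only read their own sources, so the skeletons have the same
law as under $P^0$. Success with $w$ has probability
$\eps\lambda^{|w|}$. By~\eqref{eq:skeleton}, the records of a meeting
therefore have law
\begin{equation}
  \label{eq:phi}
  (1+\phi)P^0,\qquad
  \phi=\frac{\eps}{c_0}\sum_w\frac{(\lambda b)^{|w|}}{Q(w)}\,\psi_w .
\end{equation}
In particular, any three of them are distributed as independent
private records. Since $\lambda bN=b^3$, for $R$ obeying $w$ we also
have
\begin{equation}
  \label{eq:ratio}
  \Pr(\text{success with }w\text{ and records }R)
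  =\frac{\eps}{c_0}\,\frac{b^{3|w|}}{Q(w)}\,P^0(R).
\end{equation}

\subsubsection*{The two systems}

In $\cD$ each agent writes $\$$ and then an infinite sequence of
records, one labelled symbol per move. With every $\$$ it tosses a
fair coin to decide whether its next record is private or comes from a
meeting. In $\cD^0$ all records are private.

We check that $\cD$ is a DMC. The rounds of a meeting form a finite
absorbing Markov chain, whose state is the favourite and the current
morphism. Conditioned on success, or on failure, they again form a
finite Markov chain with computable rational probabilities. So the
outcome can be tossed in the first round and stored by agent 3, and
the labels can be produced round by round. A round is one action of
all four agents, at which each writes its first symbol of that round.
Each then writes its remaining symbols by private moves. After a round
every agent knows whether another round follows, so each local state
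has exactly one action.

Call $x\in\{1,2,\dots\}^4$ a \emph{site}, and let $R(x)$ be the
quadruple formed by record number $x_i$ of each agent $i$. The
meetings take place at sites $X_1,X_2,\dots$. The coordinates of $X_j$
are the times of the $j$th head in four independent sequences of fair
coin tosses. Given this random walk $X$, the meetings and the private
records are all independent. This proves Theorem~\ref{thm:four}(i).

\section{Instances without a solution}
\label{sec:no}

Assume that $\sk$ is injective. We first bound $I(L)$ by a sum over
the meetings alone. If meeting $j$ fails, put $\omega_j=0$. If it
succeeds with a script $w$ of length $\ell$, put
\begin{equation}
  \label{eq:omega}
  \omega_j=\frac{\eps}{c_0}\,\frac{(\lambda b)^\ell(N^\ell-1)}{Q(w)}
  \le\frac{b^{3\ell}}{Q(w)} .
\end{equation}
The \emph{weight} of a set $A=\{j_1<\dots<j_r\}$ of positive integers
is $\mathrm{wt}(A)=\prod_{s=1}^r(j_s-j_{s-1})^{-3/2}\,\omega_{j_s}$,
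where $j_0=0$. Let $W_L=\sum_{A\subseteq\{1,\dots,L\}}\mathrm{wt}(A)$.

\begin{lemma}
  \label{lem:replica}
  $I(L)\le\E\log W_L$.
\end{lemma}

\begin{proof}
  A \emph{chain} is a set of sites that is strictly increasing in
  every coordinate. Let $\Lambda=\{1,\dots,L\}^4$, and let $X'$ be an
  independent copy of $X$, viewed as a set. Since $\phi$ averages to
  zero over each record, a meeting outside $\Lambda$ does not affect
  the law of the first $L$ records of the agents. By~\eqref{eq:phi},
  the density of that law with respect to independent records is
  \[
    Z=\sum_{\text{chains }A\subseteq\Lambda}
      \Pr(A\subseteq X')\prod_{x\in A}\phi(R(x)).
  \]
  These records determine the first $L$ letters, so $I(L)\le\E\log Z$,
  with the expectation taken in $\cD$.

  Condition on $X$, on all skeletons, and on the outcomes and scripts
  of the meetings. Let $\psi_x$ be $\psi_w(R(x))$ if the meeting at
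  $x$ succeeds with $w$, and $0$ if it fails. With respect to uniform
  labels, the labels of the first $L$ records now have density
  $\sum_{B\subseteq X\cap\Lambda}\prod_{x\in B}\psi_x$.

  Consider the average of
  $\prod_{x\in A}\phi(R(x))\prod_{x\in B}\psi_x$ over uniform labels.
  A chain uses each record at most once. So the average is $0$ if some
  record is used by only one of $A$ and $B$. Otherwise the two chains
  have the same projection on every axis, which forces $A=B$. In that
  case the average factorizes over the sites, and by the injectivity
  of $\sk$ the factor at $X_j$ is $\omega_j$. The conditional
  expectation of $Z$ is therefore at most
  \[
    \sum_{0=j_0<j_1<\dots<j_r\le L}\ \prod_{s=1}^r
      \Pr(X_{j_s}-X_{j_{s-1}}\in X'\mid X)\,\omega_{j_s},
    \qquad X_0=0 .
  \]

  Now average over $X$, which has independent increments and is
  independent of $(\omega_j)$. The time of the $t$th head takes no
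  value with probability above $t^{-1/2}$. At most one site of $X'$
  has the same first coordinate as $X_t$, so
  $\Pr(X_t\in X')\le t^{-3/2}$. Hence $\E[Z\mid(\omega_j)]\le W_L$,
  and Jensen's inequality finishes the proof. \qed
\end{proof}

No single fractional moment gives a bound on $W_L$ term by term. An
exponent above $2/3$ makes the moment of $\omega_j$ infinite, and the
exponent $2/3$ makes the sum over gaps diverge. So we remove the
meetings in order of script length and lower the exponent as we go.
Put $\theta_\ell=\frac23+\frac1{3\ell}$.

\begin{lemma}
  \label{lem:pinning}
  Let $(\omega_j,\ell_j)$ be i.i.d., with $\omega_j\ge0$, with
  \emph{levels} $\ell_j\in\{1,2,\dots\}$, and with
  $\Pr(\ell_j=1)\ge1/2$. Put
  $m_\ell=\E[\omega_1^{\theta_\ell};\,\ell_1=\ell]$ and
  $S=\sum_\ell\ell m_\ell$. If $S\le10^{-3}$, then
  $\E\log W_L\le110\,S$ for every $L$.
\end{lemma}

\begin{proof}
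  Let $\gamma_1=1$ and
  $\gamma_{\ell+1}=\gamma_\ell(1-68\ell m_\ell)^{-3/2}$. Then
  $\log\gamma_\ell\le110S$, and so $\gamma_\ell\le2$. Define
  \[
    V_\ell=\Bigl(\sum_A\bigl(\gamma_\ell^{|A|+1}\,
      \mathrm{wt}(A)\bigr)^{\theta_\ell}\Bigr)^{1/\theta_\ell},
  \]
  where $A$ ranges over the subsets of $\{1,\dots,L\}$ whose elements
  all have level at least $\ell$. Thus $V_1=W_L$. We claim that
  $\E\log V_\ell\le\E\log V_{\ell+1}$.

  Put $a=\frac32\theta_\ell=1+\frac1{2\ell}$. Then
  $\sum_{t\ge1}t^{-a}\le3\ell$, and splitting at $t/2$ gives
  \[
    \sum_{0<s<t}s^{-a}(t-s)^{-a}\le2^{a+1}\cdot3\ell\,t^{-a}
    \le17\ell\,t^{-a}.
  \]
  Condition on the indices of level above $\ell$ and on their pairs
  $(\omega_j,\ell_j)$. The other indices remain independent, and for
  each of them $\omega_j^{\theta_\ell}\mathbf1[\ell_j=\ell]$ has
  conditional mean at most $2m_\ell$. Group the sets $A$ by their part
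  $A'$ of level above $\ell$. By the two bounds above, each index of
  level $\ell$ inserted into a gap of $A'$, or after its last element,
  contributes a factor of at most
  $\gamma_\ell^{\theta_\ell}\cdot2m_\ell\cdot17\ell\le68\ell m_\ell$.
  Summing a geometric series in each of these $|A'|+1$ intervals, the
  conditional mean of $V_\ell^{\theta_\ell}$ is at most
  \[
    \sum_{A'}\bigl(\gamma_{\ell+1}^{|A'|+1}\,
      \mathrm{wt}(A')\bigr)^{\theta_\ell}
    \le V_{\ell+1}^{\theta_\ell}.
  \]
  The last step uses $\theta_{\ell+1}\le\theta_\ell$. Jensen's
  inequality gives the claim.

  Once $\ell$ exceeds $\ell_1,\dots,\ell_L$, we have
  $V_\ell=\gamma_\ell$. Also
  $0\le\log V_\ell\le O(L)+\sum_{j\le L}\log(1+\omega_j)$, which is
  integrable because $S$ is finite. Dominated convergence gives
  $\E\log W_L\le\lim_\ell\log\gamma_\ell\le110S$. \qed
\end{proof}

For the parity system with four agents the same two arguments apply,
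with $\omega_j\in\{0,\eps\}$ and a single level. They give
$I(L)\le110\eps^2$ when $\eps^2\le10^{-3}$.

In $\cD$, let the level of a meeting be the length of its script if it
succeeds with a nonempty script, and $1$ otherwise. Success with some
script of length $\ell$ has probability
$\eps(K\lambda)^\ell=\eps b^{-2\ell}$, and the script is then uniform.
So $\Pr(\ell_j=1)\ge1/2$. Since $3\ell\theta_\ell=2\ell+1$,
\eqref{eq:omega} gives
\[
  m_\ell\le\eps\,b\;\E\,Q(w)^{-2/3},
\]
where $w$ is a uniform script of length $\ell$.

Let $e=7\max_\sigma n_\sigma-\ell$, so that $Q(w)\ge2^e/7$. The
numbers $\max_\tau n_\tau-n_\sigma$ are nonnegative and sum to $e$.
Hence at most $(e+1)^6$ count vectors have a given value of $e$. By
Stirling's formula each count vector has probability $O(\ell^{-3})$.
Thus $\E\,Q(w)^{-2/3}\le C_0\ell^{-3}$ for an absolute integer
constant $C_0$, and $S\le2C_0b\eps$. We now fix
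\[
  \eps=\min\Bigl\{\frac{c_0}{K+1},\ \frac1{2000\,C_0b},\
  \frac{\delta}{220\,C_0b}\Bigr\}.
\]
Lemmas~\ref{lem:replica} and~\ref{lem:pinning} then give
Theorem~\ref{thm:four}(ii).

\section{Instances with a solution}
\label{sec:yes}

Now let $u$ be a solution, of length $s$. However small $\eps$ is,
sufficiently long scripts produce a pattern that can be followed. For
a set $F$ of quadruples of records, call a meeting a \emph{hit} if it
succeeds and its records lie in $F$. Let $p$ be the probability of a
hit and let $q=P^0(F)$.

\begin{lemma}
  \label{lem:pattern}
  The set $F$ can be chosen with $p>0$ and $q\,p^{-5/2}$ arbitrarily
  small.
\end{lemma}

\begin{proof}
  Condition a meeting on success with a script of length $\ell$, and
  cut the script into groups of $s+1$ instructions. Call a group
  \emph{switchable} if its first $s$ instructions spell $u$ with
  operations $g,{=},\dots,{=}$, all labels written in those $s$ rounds
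  are $0$, and its last instruction is a reset. Whatever the earlier
  groups are, a group is switchable with a fixed positive probability.

  Replace the initial $g$ by $h$ in any set of switchable groups.
  Since $g(u)=h(u)$, the skeletons are unchanged. The rounds outside
  the switched segments keep their positions in all four records, and
  inside those segments all labels are $0$. So the records also obey
  the new script.

  Let $n(R)$ be the number of scripts of length $\ell$ that $R$ obeys.
  These scripts have the same digits, and we write $Q(R)$ for their
  common value of $Q$. By the law of large numbers there is $c>0$ such
  that $n(R)\ge2^{2c\ell}$ and $Q(R)\le2^{c\ell}$ with conditional
  probability tending to $1$. Let $F$ be the set of $R$ with $n(R)>0$
  and $n(R)\ge2^{c\ell}Q(R)$. For large $\ell$,
  \[
    \tfrac12\eps b^{-2\ell}\le p\le\eps b^{-2\ell},
    \qquad\text{and by \eqref{eq:ratio}}\qquad
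    p\ge\frac{\eps}{c_0}\,b^{3\ell}\,2^{c\ell}\,q .
  \]
  Hence $q\,p^{-5/2}\le c_0(2/\eps)^{5/2}\,2^{-c\ell}$, which tends to
  $0$. \qed
\end{proof}

The differences between the sites of successive hits are i.i.d. Such a
difference $\Delta$ is the sum of a geometric number of steps of $X$,
with mean $1/p$. So $\E\Delta_1=2/p$ and
$\mathrm{Var}(\Delta_i-\Delta_1)=4/p$ for $i=2,3,4$. The maximum
entropy bounds for a given mean and for a given variance yield
\[
  \Ent(\Delta)\le\Ent(\Delta_1)+\sum_{i=2}^4\Ent(\Delta_i-\Delta_1)
  \le\tfrac52\log(1/p)+O(1),
\]
with an absolute constant. By Lemma~\ref{lem:pattern} we can fix $F$
with $q\le e^{-\Ent(\Delta)-2}$.

List the sequences of $n$ sites that have probability at least
$e^{-n(\Ent(\Delta)+1)}$ of being the first $n$ hits. There are at
most $e^{n(\Ent(\Delta)+1)}$ of them. Let $B_n$ be the event that, for
some listed sequence, all $n$ quadruples $R(x)$ lie in $F$ and are
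complete within the first $an$ letters of the histories. For a large
enough integer $a$, the law of large numbers gives $\mu(B_n)\to1$.

Under $\mu^0$ the quadruples along a chain are independent, so
$\mu^0(B_n)\le e^{n(\Ent(\Delta)+1)}q^n\le e^{-n}$. The two laws are
therefore singular, and
\[
  I(an)\ge\mu(B_n)\log\frac1{\mu^0(B_n)}-\log2\ge(1-o(1))\,n .
\]
As $I$ is monotone, this completes the proof of
Theorem~\ref{thm:four}.

\section{The cumulants of at most three histories}
\label{sec:cumulants}

From now on $k\le3$. We view $\cM$ as writing on $k$ tapes: a
transition appends one letter to the tape of each observed agent that
moves. The letters $c$ and $C$ denote positive constants that may
change from line to line.

The path of $\cM$ up to its entry into a bottom strongly connected
component has finite entropy and finite expected length. Condition on
this path. Up to $O(1)$, $I(L)$ is then a weighted average of the
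total correlations obtained by starting in the possible entry states.
So we may assume that the chain is irreducible, with initial state
$q_0$. We discard tapes on which it never writes. If fewer than two
remain, then $I=0$.

We make two further effective changes. First, let $d_i$ be the gcd of
the numbers of letters written on tape $i$ along cycles. We buffer
tape $i$ in the state and write each group of $d_i$ letters as one
letter. The buffers are empty at every return to $q_0$, so the
reachable part is irreducible, and all the gcds become $1$. By
monotonicity this preserves both alternatives of
Theorem~\ref{thm:three}. Second, we add a silent self-loop of
probability $1/2$ at each state.

Let $v_i>0$ be the stationary probability that a step writes on tape
$i$. The successive transitions that do so form an irreducible
aperiodic chain. Let $\nu_i$ be the stationary law of their letters,
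let $\nu=\bigotimes_i\nu_i$, and let $\nu_L$ be its restriction to $L$
letters per tape. The law of $H_i$ is at most $C\nu_i$, so
\begin{equation}
  \label{eq:stationary}
  I(L)=\KL(\mu_L\,\|\,\nu_L)+O(1).
\end{equation}

A \emph{local function} $f_i$ on tape $i$ assigns to position $t$ a
real number $f_i(t)$, given by a fixed function of the last $r$
letters up to $t$, for some $r$. It is \emph{centred} if its
$\nu_i$-mean is $0$. In the two-sided stationary chain, put
$\xi_i(s)=f_i(t)$ if step $s$ writes position $t$ of tape $i$, and
$\xi_i(s)=0$ if it does not write on that tape.

\begin{definition}
  For a set $J$ of two or three tapes, the \emph{cumulant} of centred
  local functions $f=(f_i)_{i\in J}$ is
  \[
    \kappa_J(f)=\sum_{(s_i)}\E\prod_{i\in J}\xi_i(s_i),
  \]
  where the sum is over the integer tuples $(s_i)_{i\in J}$ with first
  entry $0$.
\end{definition}

The largest gap in a tuple isolates one centred factor. So the terms
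decay exponentially in the diameter of the tuple, and $\kappa_J(f)$ is
also the limit of $n^{-1}\E\prod_i\sum_{s=1}^n\xi_i(s)$.

When all cumulants vanish, no tuple of words is much more likely than
it would be for independent agents.

\begin{lemma}
  \label{lem:zero}
  If all cumulants vanish, then $\mu_L\le CL^k\nu_L$. Hence
  $I(L)=O(\log L)$.
\end{lemma}

\begin{proof}
  Let $u_1,\dots,u_k$ be words of length $L$ with $\mu_L(u)>0$. Then
  $p_i=\nu_i(u_i)\ge e^{-CL}$. Take $f_i=\mathbf1_{u_i}-p_i$. Then
  $\xi_i(s)=\eta_i(s)-p_i\chi_i(s)$, where $\chi_i(s)$ indicates that
  step $s$ writes on tape $i$, and $\eta_i(s)$ that it completes an
  occurrence of $u_i$ there.

  The probability that $d$ steps write fewer than $L$ letters on a
  given tape is at most $C^Le^{-cd}$. Together with the mixing of the
  chain, this bounds a term of diameter $d$ in $\kappa_J(f)$ by
  $C^Le^{-cd}$. Choose $D=O(L)$ so large that the terms of diameter
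  above $D$ have total absolute value at most $\prod_ip_i$. Require
  the same bound for the probability that $D$ steps from $q_0$ leave
  some tape with fewer than $L$ letters.

  Let $\Sigma_J$ be the sum of $\E\prod_{i\in J}\eta_i(s_i)$ over the
  tuples with first entry $0$ and diameter at most $D$. We have
  $\xi_1\xi_2\ge\eta_1\eta_2-p_1\eta_2-p_2\eta_1$ and
  $\E\eta_i\le p_i$. So $\kappa_{12}=0$ gives
  $\Sigma_{12}\le CDp_1p_2$, and likewise for the other pairs. Next,
  \[
    \xi_1\xi_2\xi_3\ge\eta_1\eta_2\eta_3-p_1\eta_2\eta_3
      -p_2\eta_1\eta_3-p_3\eta_1\eta_2-p_1p_2p_3,
  \]
  so $\kappa_{123}=0$ gives $\Sigma_{123}\le CD^2p_1p_2p_3$.

  The stationary chain is at $q_0$ at time $0$ with positive
  probability. If the tapes then continue with $u_1,\dots,u_k$ within
  $D$ steps, then $\prod_i\eta_i(s_i)=1$ for some
  $s_i\in\{1,\dots,D\}$. Hence
  $\mu_L(u)\le CD\,\Sigma_{\{1,\dots,k\}}+\prod_ip_i
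  \le CL^k\prod_ip_i$. \qed
\end{proof}

\subsubsection*{Changing the clock}

Cumulants are defined in global time, but an observer has to sum over
intervals of local time. The next lemma connects the two.

Consider a finite Markov chain with a state $*$ that is reachable from
every state. Its \emph{excursions}, the paths between successive
visits to $*$, are i.i.d., and their duration $\tau$ has an
exponential tail. For $i\in J$, let $A_i$ be a running sum of a
function of the transitions, with stationary mean $0$. Let $F_i$ be
its increment over an excursion. Let \emph{clock} $i$ count the
transitions of some kind, of stationary frequency $w_i>0$. Assume that
its possible increments over an excursion have gcd $1$. Write $S_i(n)$
for the value of $A_i$ when clock $i$ first reaches $n$.

\begin{lemma}
  \label{lem:clock}
  Suppose that $|J|=2$, or that $|J|=3$ and $\E F_iF_j=0$ for
  $i\ne j$. From any initial state, uniformly in $0\le n_i\le m$,
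  \[
    \E\prod_{i\in J}S_i(n_i)=\frac{\E\prod_{i\in J}F_i}{\E\tau}\,
    \min_{i\in J}\frac{n_i}{w_i}+o(m).
  \]
\end{lemma}

\begin{proof}
  Start at $*$. Let $T_i$ be the number of excursions needed for clock
  $i$ to reach $n_i$. Let $M_i(n)$ be the sum of $F_i$ over the first
  $\min(n,T_i)$ excursions. Then $S_i(n_i)=M_i(T_i)-R_i$, where $R_i$
  comes from the rest of the last excursion. In every $L^p$, standard
  renewal and martingale estimates give $R_i=O(1)$,
  $\sup_n|M_i(n)|=O(\sqrt m)$ and $T_i=n_i/(w_i\E\tau)+O(\sqrt m)$.

  Expanding one increment shows that
  \[
    \prod_{i\in J}M_i(n)
    -\Bigl(\E\prod_{i\in J}F_i\Bigr)\min\bigl(n,\min_iT_i\bigr)
  \]
  is a martingale. So $\E\prod_iM_i(T_i)$ is the claimed main term, up
  to $O(\sqrt m)$. If $|J|=2$, the terms containing some $R_i$ are
  $O(\sqrt m)$. If $|J|=3$, the same holds for the terms containing at
  least two of them.

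  By symmetry it remains to bound $\E[R_1M_2(T_2)M_3(T_3)]$. The
  product $\Pi=M_2M_3$ is a martingale of mean $0$, so this equals
  $\E[R_1\Pi(T_1)]$. Let $T'$ be the number of excursions needed for
  clock 1 to reach $\max(0,n_1-\lceil\sqrt m\,\rceil)$. Then
  $\|\Pi(T_1)-\Pi(T')\|_2=O(m^{3/4})$. If $n_1\le\lceil\sqrt m\,\rceil$,
  then $\Pi(T')=0$ and we are done. Otherwise, by the renewal theorem,
  the conditional mean of $R_1$ given the first $T'$ excursions is
  within $o(1)$ of a constant in $L^2$. Since $\E\Pi(T')=0$ and
  $\|\Pi(T')\|_2=O(m)$, we get $\E[R_1\Pi(T')]=o(m)$.

  For another initial state, condition on the path up to the first
  visit to $*$, whose length has an exponential tail. This lowers each
  $n_i$ and adds a constant to each $S_i$, both of the order of that
  length. The added terms contain a product of at most $|J|-1$ sums,
  and by the above such a product has mean $O(\sqrt m)$. \qed
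\end{proof}

We apply the lemma to our chain enlarged by a memory of the last $r$
letters of each tape. Fix a cycle $\gamma$ at $q_0$ that writes at
least $r$ letters on every tape, and let $*$ be the enlarged state
after $\gamma$. For every cycle $\gamma'$ at $q_0$, including the
empty one, $\gamma'\gamma$ is a cycle at $*$. So the gcd condition
holds for the clock that counts steps and for the clocks that count
letters. With the step clock, the lemma gives
\begin{equation}
  \label{eq:excursion}
  \kappa_J(f)=\E\Bigl[\prod_{i\in J}F_i\Bigr]\Big/\E\tau
\end{equation}
for pairs, and also for triples when the pair cumulants vanish.

\section{From a nonzero cumulant to linear growth}
\label{sec:linear}

A \emph{test} on $J$ is a finite linear combination $f$ of tensor
products of centred local functions, one for each tape in $J$. We
extend $\kappa_J$ linearly. Given $m$ and a window of
$\lfloor v_im\rfloor$ consecutive positions on each tape $i\in J$, let
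$U$ be the corresponding linear combination of the products
\[
  m^{-|J|/2}\prod_{i\in J}\ \sum_{t\text{ in window }i}f_i(t).
\]
Under $\nu$, the variable $U$ has mean $0$ and its variance is bounded
in $m$. We call $f$ \emph{normalized} if the variance is at most $1$
for all $m$.

The local clocks stay aligned to within a window for a number of
windows of order $m$. Realigning them costs a bounded amount of
information. The next lemma compares this cost with the evidence
collected in between.

\begin{lemma}
  \label{lem:criterion}
  There is a constant $\kappa_0$, depending only on the chain, such
  that $I(L)=\Theta(L)$ in each of the following cases.
  \begin{enumerate}[(i)]
  \item Some pair cumulant is nonzero.
  \item All pair cumulants vanish, and $\kappa_{123}(f)\ge\kappa_0$
    for some normalized test $f$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  In case (i) keep only the two tapes concerned, so that $k=2$. In
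  both cases we then have a normalized test on all $k$ tapes with
  cumulant $\kappa>0$. Let $\beta<\min_iv_i/2$ be a small positive
  constant, to be chosen from the chain alone. Let $m$ be large and
  put $B=\lfloor\beta^2m\rfloor$.

  \emph{Alignment.} Divide the run into $n$ epochs of $4Bm$ steps. Let
  $a_{e,i}$ be the length of tape $i$ after $e$ epochs, rounded down
  to a multiple of $\lceil\beta m\rceil$. During an epoch, tape $i$
  grows by $4Bmv_i$ up to an error $O(\beta m)$ in $L^2$. So each
  increment $a_{e+1}-a_e$ has bounded entropy. The whole array $a$
  satisfies $\Ent(a)\le C_1n$, where $C_1$ depends only on the chain.

  For $0\le e<n$ and $0\le j<B$, place a window on each tape $i$ just
  after position $a_{e,i}+\lfloor(2j+1)v_im\rfloor$. None of these
  windows has begun when the epoch starts. Let $U_{e,j}$ be the value
  of $U$ on them.

  \emph{The mean under $\mu$.} From the start of the epoch, run until
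  the first time $T$ at which some tape reaches the start of its
  window. Let $v_id_i\ge0$ be the distance that tape $i$ still has to
  go. We have $\E T=O(Bm)$, so by optional stopping tape $i$ has grown
  by $v_iT$ up to $O(\beta m)$ in $L^2$. Thus $d_i=(2j+1)m-T$ up to
  such an error. As $\min_id_i=0$, we get
  $\|\max_id_i\|_2=O(\beta m)$. Choose $\beta$ so that
  $\E\max_id_i\le m/2$.

  Apply Lemma~\ref{lem:clock} from time $T$, with the letter clocks,
  to both ends of each window. The resulting alternating sum of minima
  is, up to $O(1)$, the length of $\bigcap_i[d_i,d_i+m]$. So the
  conditional mean of $m^{k/2}U_{e,j}$ is
  $\kappa\,(m-\max_id_i)_++o(m+\max_id_i)$, and
  \[
    \E\,U_{e,j}\ge(\kappa/2-o(1))\,m^{1-k/2}.
  \]

  Let $\bar U_{e,j}$ be $U_{e,j}$ truncated to $[-m^{1/4},m^{1/4}]$.
  Let $G(a,H)=m^{-1/2}\sum\bar U_{e,j}$, where we sum only over the
  epochs whose windows all end by position $a_{e+1,i}$ on each tape
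  $i$. By the Hoeffding bound for finite Markov chains, a given
  truncation takes effect, under $\mu$ or under $\nu$, with
  probability smaller than every power of $1/m$. The same holds under
  $\mu$ for the omission of a given epoch. Since $|U|$ is polynomially
  bounded,
  \[
    \E\,G\ge n\beta^2(\kappa/2-o(1))\,m^{(3-k)/2}.
  \]

  \emph{The exponential moment under $\nu$.} Fix any possible value of
  $a$. The windows that are used are at least $cm$ apart on each tape.
  By mixing, their joint law under $\nu$ is at most
  $(1+Ce^{-cm})^{nB}$ times the product of their laws. Taylor's
  formula gives $\E_\nu\exp(m^{-1/2}\bar U_{e,j})\le1+(1+o(1))/(2m)$.
  So $\E_\nu e^{G(a,H)}\le e^{n\beta^2}$ for large $m$.

  \emph{Conclusion.} Put $\Phi(H)=\sum_a\Pr(a)\,e^{G(a,H)}$. This is a
  function of the first $L=4Bmn$ letters of the tapes. For the true
  array $a$ we have $\log\Phi(H)\ge G(a,H)+\log\Pr(a)$. The
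  variational formula for relative entropy gives
  \begin{align*}
    \KL(\mu_L\,\|\,\nu_L)&\ge\E_\mu\log\Phi-\log\E_\nu\Phi\\
    &\ge n\bigl(\beta^2(\kappa/2-o(1))\,m^{(3-k)/2}-C_1-\beta^2\bigr).
  \end{align*}
  For $k=2$ the bracket is positive once $m$ is large. For $k=3$ the
  same holds if $\kappa\ge\kappa_0:=4+2C_1/\beta^2$. Fix such an $m$,
  let $n\to\infty$, and use~\eqref{eq:stationary}. \qed
\end{proof}

For three tapes the evidence and the cost are of the same order. To
win, we amplify a nonzero cumulant by looking at two positions on each
tape.

\begin{lemma}
  \label{lem:amplify}
  If all pair cumulants vanish and some triple cumulant does not, then
  $\kappa_{123}$ is unbounded on normalized tests.
\end{lemma}

\begin{proof}
  Let $\kappa_{123}(f_1,f_2,f_3)\ne0$. For $y\ge1$ put
  \[
    c_i(y)=\E_{\nu_i}[f_i(t-y)f_i(t)],\qquad
    g_i^y(t)=f_i(t-y)f_i(t)-c_i(y).
  \]
  For a triple $y$, let
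  $\kappa_y=\kappa_{123}(g_1^{y_1},g_2^{y_2},g_3^{y_3})$.

  Under $\nu_i$, the covariance of $g_i^y(0)$ and $g_i^{y'}(t)$ is an
  ordinary fourth-order cumulant of the process $f_i$ plus two
  products of its covariances. By exponential mixing, the sum of its
  absolute value over $t$ and $y'$ is bounded uniformly in $y$. So the
  covariance matrix of the window sums of the $g_i^y$, divided by $m$,
  has bounded operator norm. The same holds for the tensor product of
  the three matrices. Hence the test
  $\sum_y\alpha_y\bigotimes_ig_i^{y_i}$ has variance at most
  $C\sum_y\alpha_y^2$. It therefore suffices to prove that
  $\sum_y\kappa_y^2=\infty$.

  \emph{A generating function.} Take $z\in\mathbb{C}^3$ with all
  $|z_i|<1$, and put $\hat c_i=\sum_yc_i(y)z_i^y$. To position $t$ of
  tape $i$ attach the matrix, indexed by $\{0,1,2\}$,
  \[
    \begin{pmatrix}1&f_i(t)&-\hat c_i\\0&z_i&z_if_i(t)\\0&0&1
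    \end{pmatrix}.
  \]
  The $(0,2)$ entry of the product over positions $1,\dots,t'$ is
  $\sum_yz_i^y\sum_{t\le t'}g_i^y(t)$, with $f_i$ read as $0$ before
  position $1$.

  Use the excursions from the state $*$ associated with
  $f_1,f_2,f_3$. Over one excursion, multiply the matrices along each
  tape, take the tensor product of the three results, and let $N(z)$
  be its expectation. This matrix is triangular, indexed by
  $\{0,1,2\}^3$, and analytic in a neighbourhood of the closed unit
  polydisc. The coefficient of $z^y$ in $(N^n)_{000,222}$ is the
  expected product of the three sums of $g_i^{y_i}$ over $n$
  excursions.

  Apply Lemma~\ref{lem:clock} to the chain that also stores the last
  $y_i$ values of each $f_i$, with all clocks counting visits to $*$.
  The gcd condition holds, because one more excursion can be put in
  front of a cycle that overwrites this memory.
  By~\eqref{eq:excursion}, the coefficient is $n\kappa_y\E\tau+o(n)$.
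  Hence, coefficientwise in $z$,
  \begin{equation}
    \label{eq:abel}
    \E\tau\sum_y\kappa_yz^y
    =\lim_{x\uparrow1}\,(1-x)^2\bigl[(1-xN)^{-1}\bigr]_{000,222}.
  \end{equation}

  Call the indices in $\{0,2\}^3$ \emph{closed}. Their diagonal
  entries are $1$, and all other diagonal entries have modulus below
  $1$. For nonempty $J$, consider the sequences of distinct indices
  that increase coordinatewise from $000$ to the index with $2$ on $J$
  and $0$ elsewhere, with no closed index in between. Give such a
  sequence a factor $xN_{a,a'}$ for each step and a factor
  $(1-xN_{a,a})^{-1}$ for each intermediate index. Let $B_J(x)$ be the
  sum of these products. Cutting at closed indices, the expression
  inside the limit in~\eqref{eq:abel} equals
  \[
    B_{123}+\frac{2(B_1B_{23}+B_2B_{13}+B_3B_{12})}{1-x}
    +\frac{6B_1B_2B_3}{(1-x)^2}.
  \]
  The analogue of~\eqref{eq:abel} for one tape gives $B_i(1)=0$, since
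  each $g_i^y$ is centred. So the limit is locally uniform in $z$, and
  \begin{equation}
    \label{eq:formula}
    \E\tau\sum_y\kappa_yz^y
    =B_{123}(1)-2\sum_iB_i'(1)\,B_{\{1,2,3\}\setminus\{i\}}(1).
  \end{equation}

  \emph{Its singularity.} Let $z_j=re^{\mathrm{i}\theta_j}$ with
  $0<1-r\le\rho^2$, where $\rho$ is small. Let $\theta$ lie in
  \[
    \Omega_\rho=\{\theta:\ \rho/2<|\theta|\le\rho,\ \
    |v\cdot\theta|\le\rho^2,\ \ |\theta_j|\ge c\rho\text{ for all }j\}.
  \]
  For a small fixed $c$, this set has volume of order $\rho^4$. We
  have
  \[
    N_{a,a}=1+\mathrm{i}\,\E\tau\sum_{j:\,a_j=1}v_j\theta_j+O(\rho^2).
  \]
  So $|1-N_{111,111}|=O(\rho^2)$, while $(1-N_{a,a})^{-1}=O(1/\rho)$
  for every other index $a$ that is not closed.

  Call a step \emph{small} if it raises one or two coordinates by $1$
  and changes nothing else, and \emph{large} otherwise. At
  $z=(1,1,1)$ the entry of a small step is $\E F_i=0$ or
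  $\E F_iF_j=0$. So small steps are $O(\rho)$, and large steps are
  $O(1)$. A sequence that avoids $111$ and has $l$ large steps
  therefore contributes $O(\rho^{1-l})$.

  A large step raises the sum of the coordinates by at least $2$, with
  equality only for a lone jump from $0$ to $2$. For $|J|\ge2$, a
  sequence with $|J|$ large steps would thus pass through a closed
  index. So $l\le|J|-1$. Hence $B_{ij}(1)=O(1)$, and the sequences
  that avoid $111$ contribute $O(1/\rho)$ to $B_{123}(1)$. Also
  $B_i'(1)=O(1)$, because $B_i$ has only two terms: a single step, and
  two small steps with one intermediate index.

  In a sequence through $111$, each half is either a single step, with
  entry $\E F_1F_2F_3+O(\rho)$, or consists of small steps and
  contributes $O(\rho)$. So \eqref{eq:formula} equals
  \[
    \frac{(\E F_1F_2F_3)^2+O(\rho)}{1-N_{111,111}}+O(1/\rho),
  \]
  which has modulus at least $c\rho^{-2}$ for small $\rho$.

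  The integral of its squared modulus over $\Omega_\rho$ is thus at
  least a positive constant. The sets $\Omega_\rho$ are disjoint for
  dyadic $\rho$, and the number of them with $1-r\le\rho^2$ tends to
  infinity as $r\uparrow1$. Parseval's identity gives
  $\sum_y\kappa_y^2=\infty$. \qed
\end{proof}

Lemmas~\ref{lem:zero}, \ref{lem:criterion} and~\ref{lem:amplify} prove
the dichotomy in Theorem~\ref{thm:three}: $I(L)=O(\log L)$ if all
cumulants vanish, and $I(L)=\Theta(L)$ otherwise. In the parity system
with two or three agents, let $f_i$ be the last bit, read as $\pm1$.
The cumulant is $\eps$ times the frequency of meetings, so $I(L)$ is
linear for every $\eps>0$.

\section{The decision procedure}
\label{sec:decide}

It remains to decide whether all cumulants vanish. We use the theorem
of Harju and Karhum\"aki~\cite{hk} (see also~\cite{worrell}) in the
following form. Given a finite automaton with several one-way input
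tapes and rational weights, it is decidable whether the total weight
of the accepting runs is $0$ on every tuple of words.

The functions $\mathbf1_u-\nu_i(u)$, for nonempty words $u$, span the
centred local functions on tape $i$. For a tuple $u=(u_i)_{i\in J}$ of
nonempty words, let $\kappa_J(u)$ be the cumulant of these functions.
Put $\kappa_J(u)=0$ if some $u_i$ is empty.

\begin{lemma}
  \label{lem:automaton}
  Suppose that $|J|=2$, or that $|J|=3$ and all pair cumulants vanish.
  One can construct a $|J|$-tape automaton with rational weights that
  computes $u\mapsto\kappa_J(u)$.
\end{lemma}

\begin{proof}
  Let $A_i(n)$ be the number of occurrences of $u_i$ on tape $i$ after
  $n$ steps, minus $\nu_i(u_i)$ times the length of that tape. By
  Lemma~\ref{lem:clock}, $\E\prod_iA_i(n)=\kappa_J(u)\,n+o(n)$. So
  $\kappa_J(u)$ is the coefficient of $(1-x)^{-2}$ in the expansion at
  $x=1$ of the rational function
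  $G(u;x)=\sum_nx^n\,\E\prod_iA_i(n)$.

  The following weighted automaton computes $G(u;x)$. It simulates the
  chain, multiplying the probability of each step by $x$. Each tape
  $i$ is \emph{waiting}, \emph{matching} or \emph{done}. At one letter
  written on tape $i$, chosen nondeterministically, the tape stops
  waiting and takes one of two options. It may match the input $u_i$
  against the letters written from that one on, and become done when
  $u_i$ is exhausted. Or it may become done at once. In the second
  case $u_i$ is read after the simulation, with weight $-\nu_i(u_i)$,
  by a one-tape automaton for $\nu_i$. The simulation may end at any
  time when all tapes are done.

  Fix the status of every tape. The steps that read no input and
  change no status form a matrix $xP'$, where $P'$ consists of the
  transitions that write on no matching tape. Replace each maximal
  sequence of such steps by an entry of $(1-xP')^{-1}$. The remaining
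  steps that read no input change a status, so they form no cycle and
  can be eliminated too.

  If some tape is matching, $P'$ has spectral radius below $1$, and
  there is no pole at $x=1$. If none is, $P'$ is the full transition
  matrix, and the pole is simple. A run uses at most $|J|+1\le4$
  factors of the second kind. Counting them in the state, we obtain
  $G=\sum_{j\le4}(1-x)^{-j}G_j$, where each $G_j$ is computed by an
  automaton whose weights are rational functions with no pole at $1$.

  Only $G_j$ modulo $(1-x)^3$ affects the coefficient we want. Replace
  each weight by its multiplication matrix in the three-dimensional
  algebra $\mathbb{Q}[x]/(1-x)^3$. This gives automata with rational
  weights for the required Taylor coefficients, and their sum computes
  $\kappa_J$. \qed
\end{proof}

The algorithm treats each possible entry state of a bottom component
in turn. It tests the pair cumulants by Lemma~\ref{lem:automaton} and,
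if they all vanish, tests the triple cumulants. The growth of $I(L)$
is linear exactly when one of these tests finds a nonzero value. This
completes the proof of Theorem~\ref{thm:three}.

\section{Conclusion}

We have shown that the local histories of a four-agent DMC can be
almost indistinguishable from those of agents that never communicate,
or perfectly distinguishable from them, and that no algorithm tells
which. The probability of each single bounded formula can still be
estimated, as in~\cite{dmc}. What cannot be computed is an estimate of
the worst error, over all formulas, that is made by treating the
agents as independent. For two or three observed agents, linear growth
of correlation reduces to a decidable algebraic condition.

Several questions remain. We do not decide whether $I(L)$ is bounded
in the logarithmic case of Theorem~\ref{thm:three}. We do not know
whether the logical distance can be approximated for two or three
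agents, so the number four is shown to be optimal only for linear
growth. Finally, our reduction uses an action shared by all four
agents. It would be useful to know which communication architectures
restore decidability.

\end{document}
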